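# The Cost of Convexity in Merit Functions for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson and Patriksson (1994) showed that a strongly monotone affine variational inequality has a convex gap function in Auchmuty's class, and asked whether this extends to non-affine mappings. We show that it fails already for a quadratic mapping on a triangle. We then determine what convexity costs when the merit function may be any finite-valued function on the feasible set. The mapping is a smooth, strongly monotone and Lipschitz continuous black box with condition number $\kappa\ge2$. The feasible set has interior points, and the dimension $n$ is at least a fixed power of $\kappa$. In this setting, $\Theta(1+\kappa\ln(1+\min\{1/\varepsilon,n\}))$ rounds of polynomially many queries are necessary and sufficient to compute *one value* of a merit function that is within a factor $1+\varepsilon$ of a convex one. The lower bound allows randomization, derivatives of all orders and line integrals, although one such query gives exact convexity for symmetric and for affine mappings. For deterministic procedures we also prove a lower bound of order $\kappa\ln n$ for convex–concave reformulations in two copies of the variables, provided that their conditioning is bounded by a small power of $n$.

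**Key Words:** Variational Inequalities, Merit Functions, Convex Reformulations, Saddle Functions, Oracle Complexity

## 1 Introduction

Consider a closed convex set $X\subseteq\mathbb R^n$ with nonempty interior, a continuous mapping $F$, and the problem of finding $x^*\in X$ with

$$\text{[VIP]}\qquad F(x^*)^{\mathrm T}(x-x^*)\ge0,\quad\forall\,x\in X.$$

Except in Section 3.1, $F$ belongs to the class $\mathcal F(\kappa)$, $\kappa>1$, of $C^\infty$ mappings of $\mathbb R^n$ into itself that satisfy

$$[F(x)-F(y)]^{\mathrm T}(x-y)\ge\|x-y\|^2,\qquad\|F(x)-F(y)\|\le\kappa\|x-y\|$$

for all $x$ and $y$. The problem then has exactly one solution.

If the Jacobian of $F$ is symmetric, [VIP] is a convex program whose objective is a line integral of $F$. Merit functions were introduced to supply a substitute for this objective in the asymmetric case. The general constructions are of two kinds. Those like the primal gap function are cheap to evaluate but nonconvex. Those like the dual gap function lead to a convex problem, but each value requires a global optimization involving $F$. Larsson and Patriksson (1994) draw attention to this contrast. They prove that both advantages can be had within the class of Auchmuty (1989) when $F$ is affine, and they leave the non-affine case open.

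We answer their question, and also the wider one of whether a merit function of *any* form can be both convex and cheap.

1. There is a strongly monotone quadratic mapping on a triangle for which no member of Auchmuty's class is convex (Theorem 3.1 and Example 3.1).

2. Let $F$ be accessible through queries, let $\kappa\ge2$, and let $n$ be at least a fixed power of $\kappa$. Evaluating a finite merit function on $X$ that is within a factor $1+\varepsilon$ of a convex one takes
$$\Theta\big(1+\kappa\ln(1+\min\{1/\varepsilon,n\})\big)$$
rounds of polynomially many queries (Corollary 4.1). For $1/n\le\varepsilon\le1/2$, this is the order of the number of steps in which the extragradient method *solves* [VIP] to relative accuracy $\varepsilon$. Exact convexity costs $\Theta(\kappa\ln n)$ rounds.

3. In the same setting, a deterministic procedure needs $\Omega(\kappa\ln n)$ rounds to compute a value or a gradient of a convex–concave reformulation in two copies of $x$, if the conditioning of the reformulation is at most a small power of $n$ (Theorem 5.1).

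Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $P_V$ is the projection onto $V$. The letter $C$ denotes absolute constants, not always the same. We put $\rho=(\kappa-1)/(\kappa+1)$ and note that

$$1+1/\kappa\le1/\rho\le e^{2/(\kappa-1)}.\tag{1.1}$$

Section 2 defines the model and discusses earlier work. Section 3 treats Auchmuty's class and proves the upper bounds. The lower bound is proved in Section 4 and extended to saddle functions in Section 5. Section 6 lists what remains open.

## 2 Background and motivation

**Definition 2.1** (Convex gap function) *A convex gap function for* [VIP] *is a convex function $\phi:X\to[0,+\infty)$ that vanishes exactly at the solution.*

Finiteness excludes the indicator function of $\{x^*\}$.

**Definition 2.2** (Procedure) *A query is a line in $\mathbb R^n$. Its answer is the restriction to that line of $F$ and of all its derivatives. A procedure with $q\ge1$ rounds and width $J$ receives an input, submits $q$ successive batches of at most $J$ queries, and returns an output. It may depend on $X$ and $\kappa$ and use a random seed. Its choices are arbitrary measurable functions of the input, the seed and the earlier answers, and are defined for all answers.*

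Projections onto $X$ and all other computations are free. Our upper bounds use only values of $F$ at points of $X$.

**Definition 2.3** (Distortion) *A procedure has distortion at most $1+\varepsilon$ if, for every $F\in\mathcal F(\kappa)$, there are a convex gap function $\phi_F$ and a number $c_F$ such that, for every input $x\in X$, the output $\gamma$ satisfies*

$$\phi_F(x)\le\gamma-c_F\le(1+\varepsilon)\phi_F(x)\tag{2.1}$$

*with probability at least $2/3$.*

The constant $c_F$ allows the optimal value to be unknown. Nothing is assumed about the smoothness or growth of $\phi_F$, or about how it depends on $F$.

**Example 2.1** If $\nabla F$ is symmetric, one query yields the potential $\int_0^1F(tx)^{\mathrm T}x\,dt$, and (2.1) holds with $\varepsilon=0$. □

**Example 2.2** For a convex differentiable $f$, Auchmuty (1989) defines

$$\tilde G(x)=\sup_{y\in X}\tilde L(x,y),\qquad\tilde L(x,y)=f(x)-f(y)+[F(x)-\nabla f(x)]^{\mathrm T}(x-y).\tag{2.2}$$

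The choice $f=\frac12\|\cdot\|^2$ gives the function of Fukushima (1992). By Larsson and Patriksson (1994, Theorem 4.6), it is convex for every affine $F\in\mathcal F(\kappa)$. Again one query gives $\varepsilon=0$. □

The primal and dual gap functions go back to Zuhovickiĭ *et al.* (1969). Wu *et al.* (1993) generalize (2.2), and Facchinei and Pang (2003) survey later developments. Convex formulations under structural assumptions on $F$ are given by Hearn *et al.* (1984) and by Juditsky and Nemirovski (2022). Every maximal monotone mapping can be represented by a saddle function (Krauss, 1985) and by a convex function (Fitzpatrick, 1988). Borwein and Dutta (2016) derive gap functions from the latter. These works concern particular constructions. We know of no earlier lower bound that applies to all merit functions.

Known lower bounds concern the cost of *solving* a problem (Nemirovski and Yudin, 1983). Shugart and Altschuler (2025) separate the optimal rates for quadratic min–max problems and for the corresponding variational inequalities. Bounds of this kind do not decide our question: symmetric problems are also expensive to solve, yet their merit function is cheap.

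We do borrow a standard device from that literature, namely a randomly rotated chain that is revealed one link per round. See Nemirovski (1994), Woodworth and Srebro (2016), Bubeck *et al.* (2019) and Carmon *et al.* (2020). Zhang *et al.* (2026) use chains with smooth flat links against derivative oracles for monotone mappings. Here the chain serves a different purpose. It forces a procedure to return equal values for several mappings at several points, and we arrange these equalities in a cycle that convexity forbids.

Two classical facts will be used. First, a Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant (Kirszbraun, 1934). Second, if $v$ is uniformly distributed on the unit sphere of an $m$-dimensional subspace and $\|u\|\le1$, then

$$\Pr\{|u^{\mathrm T}v|\ge\xi\}\le2e^{-m\xi^2/2}\tag{2.3}$$

for $\xi>0$ (Ball, 1997, Lemma 2.2).

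## 3 Convex gap functions for variational inequalities

### 3.1 Auchmuty's class

Call $f$ *admissible* if it is convex on $X$ and continuously differentiable near $X$. This covers all functions allowed by Auchmuty and by Larsson and Patriksson. When the solution is a sufficiently sharp vertex of a simplex, one explicit function decides the question of convexity.

**Theorem 3.1** (A convexity criterion) *Let $X=\{x\ge0\mid\sum_ix_i\le1\}$. Let $F$ be continuously differentiable near $X$, with Lipschitz constant $M$ on $X$, and assume that $F_i(x)>2M$ for all $i$ and all $x\in X$. Then $\tilde G$ is convex for some admissible $f$ if and only if*

$$h(x)=\int_0^1[F(tx)-F(0)]^{\mathrm T}x\,\frac{dt}t$$

*is convex on $X$.*

**Proof** Adding an affine function to $f$ does not change $\tilde L$, so assume that $f(0)=0$ and $\nabla f(0)=0$. Put

$$\omega(x)=[F(x)-F(0)]^{\mathrm T}x,\qquad\mathcal Df(x)=\nabla f(x)^{\mathrm T}x-f(x).$$

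Both $\omega(x)$ and $h(x)$ are at most $M\|x\|^2$. The derivative of $t\mapsto f(tx)/t$ is $\mathcal Df(tx)/t^2$, so

$$f(x)=\int_0^1\mathcal Df(tx)\,\frac{dt}{t^2},\qquad h(x)=\int_0^1\omega(tx)\,\frac{dt}{t^2}.\tag{3.1}$$

If $F(x)\ge\nabla f(x)$ componentwise, then $y=0$ attains the supremum in (2.2), and

$$\tilde G(x)=F(0)^{\mathrm T}x+\psi(x),\qquad\psi=\omega-\mathcal Df.\tag{3.2}$$

For $0<s\le1$ and $x\in X$, the gradient inequality between $x$ and $se_i$ reads

$$s\,\partial_if(x)\le f(se_i)+\mathcal Df(x).\tag{3.3}$$

Suppose that $\tilde G$ is convex. Let $s\le1$ be the largest number such that $F\ge\nabla f$ on $sX$. It is positive by continuity. On $sX$ the function $\psi$ is convex by (3.2), and $\psi(x)=o(\|x\|)$ at the origin. Hence $\psi\ge0$ on $sX$, and (3.1) gives $f\le h$ there. By (3.3), $\partial_if\le2Ms<F_i$ on $sX$, so continuity forces $s=1$. It follows that $h(x)=f(x)+\int_0^1\psi(tx)t^{-2}dt$ is convex on $X$.

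Conversely, let $h$ be convex. Differentiation under the integral sign shows that $h$ is admissible with $\nabla h(0)=0$, and (3.1) gives $\mathcal Dh=\omega$. Take $f=h$. Then (3.3) with $s=1$ yields $\partial_if\le2M<F_i$, and (3.2) becomes $\tilde G(x)=F(0)^{\mathrm T}x$. □

**Example 3.1** Let $n=2$ and

$$F(x)=\big(23+x_1+8x_1x_2,\;\;23+x_2-4x_1^2\big)^{\mathrm T}.$$

The quadratic part is, up to scale, that of an example of Megiddo (1977). On the triangle $X$, the symmetric part of $\nabla F$ is $\operatorname{diag}(1+8x_2,1)$, so $F$ is strongly monotone. Also, $\|\nabla F\|\le9$ and $F_i\ge19$. We find $h(x)=\|x\|^2+2x_1^2x_2$, whose Hessian at $(1,0)$ has determinant $-12$. Thus no admissible $f$ makes $\tilde G$ convex. □

### 3.2 Gap functions built from the extragradient method

For $x\in X$, the extragradient step of Korpelevich (1976) is

$$y=P_X\big(x-F(x)/2\kappa\big),\qquad x^+=P_X\big(x-F(y)/2\kappa\big).$$

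We recall its standard analysis (see Tseng, 1995). The projection inequality for $x^+$, together with $F(y)^{\mathrm T}(y-x^*)\ge\|y-x^*\|^2$, gives

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac1\kappa\|y-x^*\|^2-\|x-y\|^2-\|y-x^+\|^2+2\big[x-\tfrac1{2\kappa}F(y)-y\big]^{\mathrm T}(x^+-y).$$

By the projection inequality for $y$, the last term is at most $\|x-y\|\,\|x^+-y\|$. The squared distance to $x^*$ therefore decreases by at least

$$\tfrac34\|x-y\|^2+\tfrac1\kappa\|y-x^*\|^2\ge\|x-x^*\|^2/(\kappa+\tfrac43).$$

Let $S_k(p)$ be the result of $k$ steps from $P_X(p)$. Then

$$\|S_k(p)-x^*\|\le e^{-k/5\kappa}\|p-x^*\|,\qquad p\in\mathbb R^n.\tag{3.4}$$

**Theorem 3.2** (Approximate convexity) *For every $\varepsilon>0$, distortion $1+\varepsilon$ is attained deterministically with $2\lceil5\kappa\ln(1+2/\varepsilon)\rceil$ evaluations of $F$.*

**Proof** Return $\|x-S_k(x)\|$ with $k=\lceil5\kappa\ln(1+2/\varepsilon)\rceil$, and put $\vartheta=\varepsilon/(2+\varepsilon)$. By (3.4), the output lies between $(1-\vartheta)\|x-x^*\|$ and $(1+\vartheta)\|x-x^*\|$. The ratio of these bounds is $1+\varepsilon$. □

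Exact convexity calls for approximations of $x^*$ that do not depend on the input. We obtain them from shifted grids, a device familiar in computational geometry (Chan, 1998).

**Theorem 3.3** (Exact convexity) *Every $F\in\mathcal F(\kappa)$ has a convex gap function $\phi_F$ with $\frac15\|x-x^*\|^2\le\phi_F(x)\le5\|x-x^*\|^2$ that is evaluated exactly by one deterministic procedure with $4\lceil5\kappa\ln(100n^2)\rceil$ rounds and width $4(n+1)$.*

**Proof** Let $S=S_k$ with $k=\lceil5\kappa\ln(100n^2)\rceil$, so that the factor in (3.4) is at most $1/(100n^2)$.

Fix $h=2^j$, $j\in\mathbb Z$, and put $m=h/(2n+2)$. For $i=0,\dots,n$, tile $\mathbb R^n$ by half-open cubes of side $h$ with vertices in $h\mathbb Z^n+\frac{ih}{n+1}(1,\dots,1)$. The *depth* of a point in a cube is its distance to the complement. Each coordinate of $x^*$ is closer than $m$ to the walls of at most one tiling. Hence $x^*$ has depth at least $m$ in some cube.

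Call a cube with centre $p$ *good* if $S(p)$ has depth at least $m/2$ in it. If a cube is good or contains $x^*$, then $\|p-x^*\|\le h\sqrt n$, and so

$$\|S(p)-x^*\|\le\min\{h/100,\;m/4\}.$$

Thus a good cube exists, and $x^*$ has depth at least $m/4$ in every good cube. Let $c(h)=S(p)$ for the good cube with the least $i$. This point depends only on $F$ and $h$. Given any $y$ with $\|y-x^*\|<m/4$, we find it by testing, in parallel, the $n+1$ cubes that contain $y$.

Let $K(h^2)$ be the closed ball with centre $c(h)$ and radius $h$. For $h^2\le t\le4h^2$, define $K(t)$ by interpolating centre and radius linearly in $t$, and let $K(0)=\{x^*\}$. In any unit direction, the support function of $K(t)$ is continuous in $t\ge0$. On $[h^2,4h^2]$ it has a constant slope between $0.97/3h$ and $1.03/3h$. It is therefore increasing and concave in $t$. Consequently $\{(x,t)\mid x\in K(t)\}$ is the epigraph of a convex function $\phi_F$ on $\mathbb R^n$. If $h^2<\phi_F(x)\le4h^2$, then $0.99h\le\|x-x^*\|\le2.02h$, which gives the stated bounds.

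To evaluate $\phi_F(x)$, compute $y=S(x)$ and $r=\|x-y\|$. If $r=0$, then $x=x^*$. Otherwise $r$ is within one percent of $\|x-x^*\|$. The two radii that determine $\phi_F(x)$ are then among the at most four powers of two in $[r/3,3r]$. Each such $h$ satisfies $\|y-x^*\|<h/(16n)\le m/4$, so one more parallel application of $S$ yields all the centres needed. □

## 4 The lower bound

The class $\mathcal F(\kappa)$ is invariant under $F\mapsto rF((\cdot-x_0)/r)$, $r>0$. We may therefore assume that $\mathbb B\subseteq X$.

### 4.1 Concealing a contraction

We first build a smooth mapping that ignores small displacements from given subspaces.

**Lemma 4.1** (Flattening) *Let $\mathcal V$ be a finite family of subspaces of dimension at most two in a Euclidean space $E$. Assume that $\mathcal V$ contains $\{0\}$ and is closed under intersection, and that for some $A\ge1$*

$$\operatorname{dist}(w,V\cap V')\le A\max\{\operatorname{dist}(w,V),\operatorname{dist}(w,V')\},\quad\forall\,w\in E,\ V,V'\in\mathcal V.\tag{4.1}$$

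*Let $\delta=(20\kappa A)^{-3}$. There is a $C^\infty$ mapping $\sigma:E\to E$ with Lipschitz constant $1+1/\kappa$ such that, for each $V\in\mathcal V$,*

1. *$\sigma(V)\subseteq V$;*
2. *$\sigma(w)=\sigma(P_Vw)$ if $\operatorname{dist}(w,V)\le\delta$;*
3. *$\sigma(w)=w$ if $V$ is a line, $w\in V$ and $\|w\|\ge1$.*

**Proof** Put $\tau=1/4\kappa$. Choose a smooth $\psi:[0,\infty)\to[0,1]$ that is $0$ on $[0,\tau/3]$ and $1$ on $[1,\infty)$, and such that $t\psi(t)$ has Lipschitz constant $1+\tau$. Such a function $t\psi(t)$ is obtained by smoothing $\min\{t,(1+\tau)(t-0.4\tau)_+\}$.

Let $r_0=1$, $\delta_j=\tau r_j/3$ and $r_{j+1}=\delta_j/2A$. For a member $V$ of dimension $j$, define

$$Q_V(w)=P_Vw+\psi\big(\operatorname{dist}(w,V)/r_j\big)(w-P_Vw).$$

This mapping is smooth, with Lipschitz constant $1+\tau$. Set $\sigma_0=Q_{\{0\}}$ and, for $j=1,2$,

$$\sigma_j=\sigma_{j-1}+\sum_{\dim V=j}\big(\sigma_{j-1}\circ Q_V-\sigma_{j-1}\big).$$

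We claim that $\sigma_j$ has Lipschitz constant $(1+\tau)^{j+1}$, satisfies 1, and satisfies 2 with $\delta_j$ in place of $\delta$ for members of dimension at most $j$. This is clear for $j=0$.

For the induction step, consider the term of the sum that belongs to $V$. It vanishes if $\operatorname{dist}(w,V)\ge r_j$. It also vanishes if $w$ is within $2r_j$ of a member $V'$ that does not contain $V$. Indeed, if in addition $\operatorname{dist}(w,V)<r_j$, then by (4.1) both $w$ and $Q_V(w)$ are within $\delta_{j-1}$ of $V\cap V'$. They have the same projection onto this subspace, whose dimension is less than $j$.

Hence $\sigma_j=\sigma_{j-1}\circ Q_V$ within $2r_j$ of a $j$-dimensional member $V$. Also, $\sigma_j=\sigma_{j-1}$ at distance more than $r_j$ from all such members, and within $2r_j$ of any member of lower dimension. This proves the Lipschitz bound and 2. For $w\in V'$, only a term with $V\subseteq V'$ can be nonzero, and then $Q_V(w)\in V'$. This proves 1.

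Take $\sigma=\sigma_2$. We have $(1+\tau)^3\le1+1/\kappa$ and $\delta_2\ge\delta$. On a line of $\mathcal V$ we have $\sigma_2=\sigma_1=\sigma_0$, which gives 3. □

The next lemma embeds a contraction $g$ in a variational inequality. A procedure whose input comes from $V$ then learns nothing about $g$ outside $V$. We allow two input points, for use in Section 5.

**Lemma 4.2** (Concealment) *Let $E$, $\mathcal V$ and $A$ be as in Lemma 4.1, and let $d=\dim E$. Fix a procedure with $q$ rounds and width $J$ whose input is a pair of points of $\mathbb B$. Let $0<\theta\le\rho^{2q}$ and $H\ge1$. Let $\mathcal A$ be a finite set of points of $E$, and $\mathcal G$ a finite set of $C^\infty$ mappings $E\to E$ with Lipschitz constant $\theta$. Assume that these points, and all values of these mappings, have norm at most $2H$.*

*Let $B\ge2$ bound $\kappa,q,d,A,H,1/\theta,\ln|\mathcal V|,\ln|\mathcal A|$ and $\ln|\mathcal G|$. If $n\ge B^C\ln(2J)$, there are a linear mapping $\iota:E\to\mathbb R^n$ with*

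$$\|\iota w\|=\mu\|w\|,\qquad\frac1{2H\sqrt q}\le\mu\le\frac1{2H},$$

*and mappings $F_g\in\mathcal F(\kappa)$, $g\in\mathcal G$, with the following properties.*

1. *$F_g$ has a zero in $\mathbb B$. If $g(z)=z$, where $z$ lies on a line of $\mathcal V$ and $\|z\|\ge1/\theta$, then this zero is $\iota z$.*
2. *Let $g,g'\in\mathcal G$ agree on $V\in\mathcal V$, and let $a,b\in V\cap\mathcal A$. With input $(\iota a,\iota b)$ and a common seed, the outputs for $F_g$ and $F_{g'}$ are equal with probability greater than $5/6$.*

**Proof** Let $\nu=\theta^{1/q}\le\rho^2$, and define a mapping of $E^q$ into itself by

$$T_g(w_1,\dots,w_q)=\big(g(\sigma(\nu^{1-q}w_q)),\ \nu\sigma(w_1),\ \dots,\ \nu\sigma(w_{q-1})\big).$$

Each $w_j$ enters exactly one component. So $T_g$ has Lipschitz constant $\nu(1+1/\kappa)$, which is at most $\rho$ by (1.1).

Let $U=(U_1,\dots,U_q):E^q\to\mathbb R^n$ be a linear isometry, and let $W=2H\sqrt q$. Let $\pi:\mathbb R^n\to2\mathbb B$ be a smooth nonexpansive radial mapping that is the identity on $\mathbb B$. Put

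$$F_g(x)=\frac{\kappa+1}2\Big[x-\frac1WUT_g\big(WU^{\mathrm T}\pi(x)\big)\Big],\qquad\iota w=\frac1WU(w,\nu w,\dots,\nu^{q-1}w).$$

Since $\frac{\kappa+1}2(1-\rho)=1$ and $\frac{\kappa+1}2(1+\rho)=\kappa$, we have $F_g\in\mathcal F(\kappa)$.

Let $w^*$ be the fixed point of $T_g$. Its first component has norm at most $2H$. So do the others, because $\|\nu\sigma(w)\|\le\|w\|$. Thus $Uw^*/W$ lies in $\mathbb B$ and is a zero of $F_g$. If $z$ is as in 1, then $\sigma$ fixes $z,\nu z,\dots,\nu^{q-1}z$, so these are the components of $w^*$. This proves 1 for every $U$.

For 2, choose $U$ uniformly at random, independently of the seed, and fix $(V,g,a,b)$. Write $w_j=WU_j^{\mathrm T}\pi(x)$. For $1\le k\le q$, let $F^k$ be obtained from $F_g$ by replacing $w_j$ with $P_Vw_j$ for all $j\ge k$. In the *ideal run* of the procedure, round $k$ is answered according to $F^k$. Since $\sigma(V)\subseteq V$, this run depends on $g$ only through its restriction to $V$.

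Let $\mathcal H_k$ be the information consisting of the seed, the mappings $U_1,\dots,U_k$, and the restrictions of all $U_j$ to $V$. The input is determined by $\mathcal H_0$. Again because $\sigma(V)\subseteq V$, the mapping $F^k$ is determined by $\mathcal H_k$. Hence the queries in round $k$ of the ideal run are determined by $\mathcal H_{k-1}$.

Each of these queries lies in a two-dimensional subspace, for which we choose an orthonormal basis. Fix also an orthonormal basis of $V^\perp\subseteq E$. Let $e$ belong to the latter and let $j\ge k$. Given $\mathcal H_{k-1}$, the vector $U_je$ is uniform on the unit sphere of a subspace of dimension at least $n-qd\ge n/2$.

Put $\xi=\theta\delta/(3W\sqrt d)$. Say that the ideal run *fails* if, for some such $k$, $j$ and $e$, we have $|u^{\mathrm T}U_je|\ge\xi$ for a basis vector $u$ of a query in round $k$. By (2.3), this has probability at most $4q^2Jd\,e^{-n\xi^2/4}$.

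Suppose that the run does not fail. Then every point $x$ of a query in round $k$ satisfies

$$\operatorname{dist}(w_j,V)\le2W\xi\sqrt{2d}<\theta\delta,\qquad j\ge k.$$

Since $\nu^{1-q}\theta<1$, Lemma 4.1 shows that $F^k=F_g$ in a neighbourhood of $x$. By induction on $k$, the run with $F_g$ coincides with the ideal run.

There are at most $e^{4B}$ tuples $(V,g,a,b)$, and $1/\xi$ is bounded by a fixed power of $B$. For $C$ large enough, the failure probabilities therefore sum to less than $1/6$. Fix a $U$ for which the same holds with probabilities taken over the seed alone. Mappings that agree on $V$ have the same ideal run, and 2 follows. □

### 4.2 Circuits

We next construct the cycle. Think of a state $s$ as a point $x_s$ together with the value $r_s$ that a contraction is observed to take there.

**Definition 4.1** (Circuit) *Let $\eta,\lambda\in(0,1)$. An $(\eta,\lambda)$-circuit in $\mathbb R^d$ is a finite nonempty set $\mathcal S$ of states. Each state $s$ has vectors $x_s,r_s,z_s$ with $x_s\ne z_s$, and successors $s^+,s^-\in\mathcal S$, possibly equal. We require that*

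$$x_s=\lambda z_s+\tfrac12(1-\lambda)(x_{s^+}+x_{s^-}),\tag{4.2}$$

*and that the assignment*

$$x_s\mapsto r_s,\quad x_{s^+}\mapsto r_{s^+},\quad x_{s^-}\mapsto r_{s^-},\quad z_s\mapsto z_s\tag{4.3}$$

*has Lipschitz constant $\eta$. The circuit has size at most $B_0$ if $B_0$ bounds $d$, $\ln|\mathcal S|$ and the norms of all these vectors, and if distinct points of $\mathcal P=\{x_s,z_s\mid s\in\mathcal S\}$ are at least $1/B_0$ apart.*

By (4.2), a convex function with unique minimizer $z_s$ is larger at one of the successors than at $x_s$. In a finite set of states, such an ascent cannot continue forever.

**Lemma 4.3** (Existence of circuits) *Let $\varepsilon>0$ and $\eta^{-2}=1+1/(6000\varepsilon)$. There is an $(\eta,\lambda)$-circuit with $\lambda/(1-\lambda)>\varepsilon$ and size at most $5+2\varepsilon+\varepsilon^{-2}$.*

**Proof** *The case $\varepsilon\ge1/300$.* Let $t=\min\{1/5,1/(2\varepsilon)\}$ and $\lambda=1/(1+t)$. Then $\lambda/(1-\lambda)=1/t>\varepsilon$ and $\eta^2\ge1-t/4$. Identify $\mathbb R^2$ with $\mathbb C$, and take $\mathcal S=\mathbb Z_4$, $s^\pm=s+1$ and

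$$x_s=\mathrm i^s,\qquad r_s=(1-t/4-\mathrm it)\,\mathrm i^s,\qquad z_s=(1+t-\mathrm it)\,\mathrm i^s.$$

Equation (4.2) holds. The squared Lipschitz ratios of the pairs $(x_s,x_{s+1})$, $(x_s,z_s)$ and $(x_{s+1},z_s)$ are

$$(1-t/4)^2+t^2,\qquad\frac{25}{32},\qquad\frac{1+(1+3t/4)^2}{2(1+t)^2}.$$

Each is at most $1-t/4$, since $t\le1/5$. The size is at most $1/t$.

*The case $\varepsilon<1/300$.* Let $k=\lfloor1/(3\varepsilon)\rfloor\ge100$, $d=2k+1$ and $\lambda=1/d$. Then $\lambda/(1-\lambda)=1/(2k)>\varepsilon$. For $0\le i\le2k$, put $\beta_i=\min\{i,2k-i\}$, and define

$$\alpha_{2k}=0,\qquad\alpha_i=\lambda\beta_i+(1-\lambda)\alpha_{i+1}\quad(i<2k).$$

Since $\sum_i\beta_i=k^2$ and $(1-\lambda)^{2k}\ge1/e$, we have $\alpha_0\ge k^2/(ed)$. Also, $\lambda\le\alpha_i\le k$ for $i<2k$.

Index the coordinates by $\mathbb Z_d$. A state is a pair $s=(j,u)$ with $j\in\mathbb Z_d$ and $u\in\{-1,1\}^d$, and

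$$x_s=\sum_{i=0}^{2k}\alpha_iu_{j+i}e_{j+i},\qquad r_s=z_s=\sum_{i=0}^{2k}\beta_iu_{j+i}e_{j+i}.$$

The successors are $(j-1,u^\pm)$, where $u^\pm$ is $u$ with entry $j-1$ set to $\pm1$. In coordinate $j-1$, both $x_s$ and $z_s$ vanish, while $x_{s^\pm}$ equals $\pm\alpha_0$. So (4.2) holds in that coordinate, and in the others it is the recursion for $\alpha_i$.

The assignment (4.3) sends $x_s$ and $z_s$ to $r_s$. It sends both $x_{s^+}$ and $x_{s^-}$ to $r_{s^+}$, because $\beta_0=0$. These two values are $\sqrt{2k}$ apart, and the two groups of points are at least $\alpha_0$ apart. The squared Lipschitz constant is therefore at most

$$2e^2d^2/k^3\le60/k\le240\varepsilon\le\eta^2.$$

Finally, each $x_s$ has exactly one zero coordinate, is determined by its signs, and has nonzero coordinates of modulus at least $\lambda$. Each $z_s$ is an integer vector with two zero coordinates. Distinct points of $\mathcal P$ are thus at least $\lambda$ apart, and the size is at most $d^2\le\varepsilon^{-2}$. □

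### 4.3 The cost of convexity

**Theorem 4.1** (Lower bound) *Let $\kappa>1$, $\varepsilon>0$ and $n\ge[\kappa(2+1/\varepsilon)]^C\ln(2J)$. Let $X\subseteq\mathbb R^n$ be closed and convex with nonempty interior. If a procedure with $q$ rounds and width $J$ has distortion at most $1+\varepsilon$, then*

$$q>\frac{\kappa-1}{12}\ln\Big(1+\frac1{6000\,\varepsilon}\Big).$$

**Proof** Assume the contrary, and take the circuit of Lemma 4.3, with $B_0=5+2\varepsilon+\varepsilon^{-2}$. By (1.1), $\eta\le\rho^{3q}$. Hence $\theta=(1+1/\kappa)\eta$ is at most $\rho^{2q}$. Put

$$m=\frac1{16\kappa B_0},\qquad H=\frac{4\kappa B_0^2}{m\eta}.$$

We first turn each assignment (4.3) into a smooth mapping. Extend it to be constant on the balls of radius $2m$ around its points. This raises the Lipschitz constant to at most $\eta/(1-4mB_0)\le(1+1/3\kappa)\eta$. Apply Kirszbraun's theorem, project the values onto the ball of radius $B_0$, and convolve with a smooth probability density supported in the ball of radius $m$. The result is a smooth mapping $R_s$ with the same Lipschitz bound and with $\|R_s\|\le B_0$. It takes the prescribed values on the balls of radius $m$.

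Fix a smooth function $\Lambda:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\Lambda(0)=1$ and $|\Lambda'|\le2$. On $E=\mathbb R^d\times\mathbb R$, define

$$g_s(p,h)=\Big(\Lambda\big((h/H-1)B_0/m\big)R_s(p),\ H\Big).$$

Its Lipschitz constant is at most $(1+1/3\kappa)\eta+2B_0^2/(mH)\le\theta$.

Write $\bar p=(p,H)$. Then $g_s(\bar z_s)=\bar z_s$ and $\|\bar z_s\|\ge1/\theta$. For $s'\in\{s,s^+,s^-\}$ and all real $t$,

$$g_s(t\bar x_{s'})=\big(\Lambda((t-1)B_0/m)\,r_{s'},\ H\big),$$

because $\|tx_{s'}-x_{s'}\|\le m$ whenever the factor $\Lambda$ is nonzero. So $g_s$ and $g_{s'}$ agree on the line $\mathbb R\bar x_{s'}$.

Let $\mathcal A=\{\bar p\mid p\in\mathcal P\}$, and let $\mathcal V$ consist of $\{0\}$ and the lines spanned by these points. To verify (4.1), let $w$ be within $r$ of both $t\bar p$ and $t'\bar p'$, where $p\ne p'$. Then

$$|t|/B_0\le\|t(p-p')\|\le\|tp-t'p'\|+H|t-t'|\le4r.$$

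Thus $\|w\|\le9B_0Hr$, and we may take $A=9B_0H$.

Our assumption implies $1\le q\le\kappa/\varepsilon$. All the quantities bounded by $B$ in Lemma 4.2 are therefore at most a fixed power of $\kappa(2+1/\varepsilon)$. Apply that lemma, with the second input point ignored. Write $F_s=F_{g_s}$ and $v_s=\iota\bar x_s$. The solution of [VIP] for $F_s$ is $\iota\bar z_s$, which differs from $v_s$.

Let $\gamma_s$ be a median of the output for the mapping $F_s$ and the input $v_s$. Choose a state $s$ for which $\gamma_s$ is largest, and let $\phi$ and $c$ belong to $F_s$ as in Definition 2.3.

Let $s'\in\{s,s^+,s^-\}$. At the input $v_{s'}$, the outputs for $F_s$ and $F_{s'}$ agree with probability greater than $5/6$. The output for $F_{s'}$ therefore lies in $[c+\phi(v_{s'}),\,c+(1+\varepsilon)\phi(v_{s'})]$ with probability greater than $1/2$. Hence $\gamma_{s'}$ lies in this interval. By (4.2), convexity and the choice of $s$,

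$$0<\gamma_s-c\le(1+\varepsilon)\phi(v_s)\le(1+\varepsilon)\frac{1-\lambda}2\big[\phi(v_{s^+})+\phi(v_{s^-})\big]\le(1+\varepsilon)(1-\lambda)(\gamma_s-c).$$

This contradicts $\lambda/(1-\lambda)>\varepsilon$. □

**Corollary 4.1** (The optimal number of rounds) *Let $\kappa\ge2$, $n\ge\kappa^C$, $4(n+1)\le J\le2^{\sqrt n}$ and $\varepsilon\ge0$, and let $X$ be as in Theorem 4.1. The least number of rounds of a procedure with width $J$ and distortion at most $1+\varepsilon$ is*

$$\Theta\big(1+\kappa\ln(1+\min\{1/\varepsilon,n\})\big),$$

*with absolute constants and with $1/0=+\infty$.*

**Proof** The upper bound follows from Theorems 3.2 and 3.3. Let $C_1\ge1$ be the constant of Theorem 4.1, and take $C=8C_1$ and $\varepsilon'=\max\{\varepsilon,n^{-1/C}\}$. Then $\kappa(2+1/\varepsilon')\le n^{3/C}$ and $\ln(2J)\le\sqrt n$, so the theorem applies with $\varepsilon'$. It remains to note that

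$$\ln\Big(1+\frac1{6000\varepsilon'}\Big)\ge\frac{\ln(1+1/\varepsilon')}{6000}\ge\frac{\ln(1+\min\{1/\varepsilon,n\})}{6000\,C}.\qquad\square$$

**Remark 4.1** In high dimension and for $2\le q\le\kappa$, the best possible distortion is of order $\kappa/q$. A merit function that uses a bounded number of values or derivatives of $F$ therefore has distortion $\Omega(\kappa)$. For $\varepsilon\ge1/300$ our circuit has $s^+=s^-$. In that range, Theorem 4.1 remains true if $\phi_F$ is only required to be star-convex about $x^*$.

**Remark 4.2** Theorem 4.1 holds for every $\kappa>1$. However close to the identity the Jacobian is known to be, no number of rounds independent of $n$ gives exact convexity with polynomial width.

## 5 A generalization to saddle functions

Larsson and Patriksson (1994, Remark 2.1) observe that $\tilde L$ need not be convex in its first argument. One may hope to replace it by another cheap function that is convex–concave. Methods for zero-sum games would then apply to [VIP], and they would need only its gradients.

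**Definition 5.1** (Saddle reformulation) *Let $F\in\mathcal F(\kappa)$ have a zero $x^*\in\mathbb B$, and let $\chi\ge1$. A saddle reformulation with conditioning $\chi$ is a function $L_F:\mathbb B\times\mathbb B\to\mathbb R$ that is convex in its first argument, concave in its second, has Lipschitz constant $\chi$ in each, and satisfies*

$$L_F(x,x^*)-L_F(x^*,x)\ge\|x-x^*\|^2,\quad\forall\,x\in\mathbb B.\tag{5.1}$$

A convex merit function with quadratic growth is the special case where $L_F$ does not depend on its second argument.

**Example 5.1** Let $F=(\nabla_1\psi,-\nabla_2\psi)$ for a convex–concave function $\psi(x_1,x_2)$. Then we may take $L_F(x,y)=\psi(x_1,y_2)-\psi(y_1,x_2)$. For affine $F$, take $L_F(x,y)=F(\frac{x+y}2)^{\mathrm T}(x-y)$. In both cases $\chi=O(\kappa)$, and the gradient is obtained in one round. □

**Theorem 5.1** (Lower bound for saddle reformulations) *Let $\kappa>1$, $R\ge2$ and $n\ge(\kappa\chi R)^C\ln(2J)$. Let a saddle reformulation $L_F$ with conditioning $\chi$ be assigned to each $F\in\mathcal F(\kappa)$ that has a zero in $\mathbb B$. Consider a deterministic procedure with $q$ rounds and width $J$ that computes the values of $L_F$, or one that computes a subgradient in the first argument and a supergradient in the second. Then*

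$$q>\frac{\kappa-1}4\ln R.$$

**Proof** Assume the contrary, so that $\theta=1/R\le\rho^{2q}$. Put

$$H=\lceil52R\rceil,\qquad\mu_0=\frac1{2H\sqrt q},\qquad k=\lceil(2H\chi/\mu_0)^2\rceil,\qquad\Delta=\frac{\mu_0^2}{8Hk}.$$

The function $L_F(x,y)-L_F(y,x)$ is convex–concave and has Lipschitz constant $2\chi$ in each argument. It can be computed to within $\Delta$ in $q$ rounds of width $4\lceil8\chi/\Delta\rceil J$. This is clear if values are available.

If subgradients are available, integrate along the segments from $(0,0)$ to $(x,0)$ to $(x,y)$, and do the same for $(y,x)$. The four integrands are monotone and bounded by $\chi$. Left Riemann sums with $\lceil8\chi/\Delta\rceil$ nodes therefore have total error at most $\Delta$, and all nodes can be treated in parallel. We shall apply Lemma 4.2 to the resulting procedure.

*The subspaces.* In $E=\mathbb R^4$, let $\mathcal A$ consist of the points

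$$a_i=(H,1,i/k,0),\qquad b_i=(H,-1,0,i/k),\qquad i\in\mathbb Z,\ |i|\le k.$$

Let $\mathcal V$ consist of $\{0\}$, the lines $\mathbb Ra_0$ and $\mathbb Rb_0$, and the planes $\operatorname{span}(a_i,b_0)$ and $\operatorname{span}(a_0,b_i)$. This family is closed under intersection. Its members are spanned by integer vectors with entries of modulus at most $Hk$. By Cramer's rule, (4.1) holds with $A=(Hk)^C$.

*The mappings.* Let $\omega$ be a smooth nondecreasing function that equals $0$ on $(-\infty,-1/4]$ and $1$ on $[1/4,\infty)$, with $\omega'\le4$. Define

$$\zeta(w)=\omega(w_1/H-3/4),\qquad\zeta_1(w)=\zeta(w)\,\omega(w_2),\qquad\zeta_2=\zeta-\zeta_1.$$

For $t=(t_1,t_2)\in[-1,1]^2$ with entries in $\frac1{Hk}\mathbb Z$ and $|t_1-t_2|\le1/H$, put

$$g_t=(H,\ t_1\zeta_1+t_2\zeta_2,\ 0,\ 0).$$

We have $\|\nabla\zeta\|\le4/H$ and $\|\nabla\zeta_1\|,\|\nabla\zeta_2\|\le8$. Since the second component equals $t_2\zeta+(t_1-t_2)\zeta_1$, the mapping $g_t$ has Lipschitz constant $12/H$.

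Let $t$ and $t'$ differ only in the first entry, by $\pm1/(Hk)$, and let $|i|<k$. With $\alpha(w)=\frac12(w_1/H+w_2)$, and $\Lambda$ as in the proof of Theorem 4.1, define

$$g=g_{t'}+\Lambda(kw_3/\alpha-i)\,(g_t-g_{t'}).\tag{5.2}$$

The last term is read as zero outside the support of $\zeta_1$. On that support $\alpha\ge1/8$, so $g$ is smooth. On the support of the last term we have $|w_3/\alpha|\le1$, and hence $\|\nabla(w_3/\alpha)\|\le16$. The Lipschitz constant of $g$ is therefore at most

$$\frac{12}H+\frac{8+32k}{Hk}\le\theta.$$

On $\operatorname{span}(a_j,b_0)$ we have $kw_3=j\alpha$. So $g$ equals $g_t$ on that plane when $j=i$, and equals $g_{t'}$ when $j=i\pm1$.

If $t$ and $t'$ differ in the second entry instead, use (5.2) with $w_4$ in place of $w_3$, $\zeta_2$ in place of $\zeta_1$, and $\frac12(w_1/H-w_2)$ in place of $\alpha$. Let $\mathcal G$ consist of all the $g_t$ and all the mappings (5.2).

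Every quantity bounded by $B$ in Lemma 4.2 is at most a fixed power of $\kappa\chi R$, as is $\chi/\Delta$. The lemma therefore applies, with $\mu\ge\mu_0$. Since the procedure is deterministic, the outputs in part 2 of the lemma are equal.

*The comparison.* Write

$$\Psi_g(a,b)=L_{F_g}(\iota a,\iota b)-L_{F_g}(\iota b,\iota a),\qquad\Psi_t=\Psi_{g_t}.$$

If two mappings agree on a plane of $\mathcal V$ containing $a,b\in\mathcal A$, the corresponding values at $(a,b)$ differ by at most $2\Delta$. Convexity of $\Psi_g(\cdot,b_0)$ for the mapping (5.2) therefore gives

$$\Psi_t(a_i,b_0)\le\tfrac12\big[\Psi_{t'}(a_{i-1},b_0)+\Psi_{t'}(a_{i+1},b_0)\big]+4\Delta.$$

Start at $i=0$ and apply this $k$ times, each time increasing $t_1$. Let $Z$ be the position of a simple random walk after $k$ steps, so that $\mathbb E|Z|\le\sqrt k$. With $t''=(t_1+1/H,t_2)$, we obtain

$$\Psi_t(a_0,b_0)\le\mathbb E\,\Psi_{t''}(a_Z,b_0)+4k\Delta\le\Psi_{t''}(a_0,b_0)+\frac{2\chi\mu}{\sqrt k}+4k\Delta.\tag{5.3}$$

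The inequality between the outer terms also holds for $t''=(t_1,t_2+1/H)$. To see this, use concavity along the points $b_i$, moving from $t''$ to $t$.

Now pass from $t=(-1,-1)$ to $t=(1,1)$ in $4H$ such stages, increasing the two entries alternately. By (5.3),

$$\Psi_{(-1,-1)}(a_0,b_0)-\Psi_{(1,1)}(a_0,b_0)\le4\mu\mu_0+2\mu_0^2\le6\mu^2.$$

However, $g_{(-1,-1)}$ fixes $b_0$ and $g_{(1,1)}$ fixes $a_0$. The corresponding zeros are $\iota b_0$ and $\iota a_0$, which are $2\mu$ apart. By (5.1), the left hand side is at least $8\mu^2$, a contradiction. □

**Remark 5.1** Let $C$ be the constant of Theorem 5.1, and suppose that $\kappa\ge2$, $\kappa\chi\le n^{1/4C}$ and $J\le2^{\sqrt n}$. The choice $R=n^{1/4C}$ gives $q=\Omega(\kappa\ln n)$. For values, Theorem 3.3 attains this order, with $L_F(x,y)=5\phi_F(x)$ and an absolute constant $\chi$.

## 6 Concluding remarks

The convexity available for symmetric and for affine variational inequalities does not carry over to general strongly monotone ones. Within Auchmuty's class, a convex gap function may not exist. Outside that class one always exists, but for black-box mappings in high dimension, evaluating it to within a fixed factor takes as many rounds, in order of magnitude, as the extragradient method needs to halve the distance to the solution.

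The lower bounds have several restrictions. They require $n$ to exceed a power of $\kappa$, which we have not tried to minimize. They concern mappings given by queries, without prescribed bounds on higher derivatives, so they do not exclude constructions that exploit an explicit formula for $F$. Theorem 5.1, unlike Theorem 4.1, also assumes a deterministic procedure and a bound on the conditioning.

Finally, the only auxiliary variables that we allow are the second copy of $x$ in Section 5. Whether further auxiliary variables can make a convex reformulation cheap, in terms of the total number of queries, remains open.
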